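# A SHORT PROOF OF TAM'S STABILITY THEOREM FOR SEMI-AFFINE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an affine variational inequality on a nonempty closed convex subset of $R^n$, whose matrix is copositive plus on the recession cone and whose quadratic form is bounded below on the set. N. N. Tam proved that three properties are then equivalent: the solution set is nonempty and bounded, an interior feasibility condition holds, and solvability survives all small changes of the matrix and the vector. We give a short proof by showing that all three hold if one explicit set is bounded, and all three fail otherwise. The proof needs no separation theorem and no sequence of perturbed problems.

*Key words and phrases.* Variational inequality, complementarity problem, copositive plus matrix, stability, gap function.

## 1. Introduction

Given $M\in R^{n\times n}$, $q\in R^n$ and a nonempty closed convex set $\Delta\subset R^n$, the *semi-affine variational inequality* $\mathrm{VI}(M,q,\Delta)$ asks for a point $x$ with

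$$x\in\Delta,\qquad \langle Mx+q,\,y-x\rangle\ge 0\quad\forall y\in\Delta. \tag{1.1}$$

We write $\mathrm{Sol}(M,q,\Delta)$ for the set of these points. For a cone $K$, let $K^*=\{u:\langle u,v\rangle\ge0\ \forall v\in K\}$. If $\Delta$ is a cone, the choices $y=0$ and $y=2x$ show that (1.1) amounts to the *generalized linear complementarity problem* $\mathrm{GLCP}(M,q,\Delta)$:

$$x\in\Delta,\qquad Mx+q\in\Delta^*,\qquad \langle Mx+q,x\rangle=0.$$

For polyhedral $\Delta$ and positive semidefinite $M$, the link between stability and a nonempty bounded solution set goes back to Robinson [9]. Gowda and Seidman [5] treated perturbations of $q$ for copositive plus matrices on cones, and asked whether $M$ may be perturbed too. Gowda and Pang [4] gave a partial answer. Tam [10] settled the question as a special case of Theorem 2.3 below.

The only proof of the full theorem known to us is the one in [10]. It starts with a separation lemma and then proves three implications by contradiction. It solves a doubly indexed family of perturbed and truncated problems, passes to subsequences at three places, and performs its asymptotic computation twice.

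This note replaces that scheme by a single question about the unperturbed data: is the set $E$ of approximate solutions in (2.1) bounded? The definition of $E$ allows a fixed error, which absorbs every small perturbation and disappears on rescaling at infinity. If $E$ is bounded, one truncation gives all three properties. If it is unbounded, one limit direction refutes all three.

The ingredients have earlier sources. The set $E$ is a sublevel set of a truncated form of Auslender's gap function [1]. Testing $x$ against feasible points of smaller norm is familiar from coercivity conditions such as those in [2]. Truncation by a ball is classical [7, Chap. I], and normalizing unbounded sequences is standard (see [3, 6]). The two computations leading to (2.4) and (2.5) are adapted from [10]. Our contribution is the reduction to $E$, which makes the rest of the earlier argument unnecessary.

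The proof quotes one result, which is also used in [10].

**Hartman–Stampacchia Theorem** ([7, Chap. I, Theorem 3.1]). *If $C\subset R^n$ is nonempty, compact and convex and $G:C\to R^n$ is continuous, then some $x\in C$ satisfies $\langle G(x),y-x\rangle\ge0$ for all $y\in C$.*

This is Brouwer's theorem applied to $x\mapsto P_C(x-G(x))$, where $P_C$ is the nearest point projection. Example 3.3 shows that Theorem 2.3 in turn implies Brouwer's theorem.

A matrix $M$ is *copositive plus* on a cone $K$ if every $v\in K$ satisfies $\langle Mv,v\rangle\ge0$, with equality only when $Mv=-M^Tv$. The recession cone of $\Delta$ is $0^+\Delta=\{v:\Delta+v\subset\Delta\}$. By iteration and convexity, this agrees with the definition by rays. Vectors carry the Euclidean norm and matrices the induced norm. We put $\Delta_r=\{y\in\Delta:\|y\|\le r\}$.

## 2. Perturbation results

Fix $M\in R^{n\times n}$, $q\in R^n$ and a nonempty closed convex set $\Delta\subset R^n$. The three theorems of [10] concern the following properties.

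(a) $\mathrm{Sol}(M,q,\Delta)$ is nonempty and bounded.

(b) $q\in\operatorname{int}\big((0^+\Delta)^*-M\Delta\big)$.

(c) For some $\varepsilon>0$, one has $\mathrm{Sol}(M',q',\Delta)\ne\emptyset$ whenever $\|M'-M\|<\varepsilon$ and $\|q'-q\|<\varepsilon$.

**Theorem 2.1.** *If $\Delta$ is a cone on which $M$ is copositive plus, then* (a), (b) *and* (c) *are equivalent, the solution sets being those of the corresponding problems* GLCP.

**Theorem 2.2.** *If $M$ is positive semidefinite, not necessarily symmetric, then* (a), (b) *and* (c) *are equivalent.*

**Theorem 2.3.** *Properties* (a), (b) *and* (c) *are equivalent whenever*

(i) *$M$ is copositive plus on $0^+\Delta$, and*

(ii) *$\langle Mx,x\rangle\ge\alpha$ on $\Delta$ for some constant $\alpha\in R$.*

**Remark 2.1.** The implication (a) ⇒ (c) of Theorem 2.1 is Tam's answer to the question of Gowda and Seidman. As recorded in [10], the equivalence (a) ⇔ (b) of that theorem comes from [5], and the implications (a) ⇒ (c) ⇒ (b) of Theorem 2.2 come from [4]. None of these results is used below.

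*Proof of Theorem 2.3.* Write $K=0^+\Delta$. If $x\in\mathrm{Sol}(M,q',\Delta)$, testing with $y=x+v$ for $v\in K$ gives $Mx+q'\in K^*$, so $q'\in K^*-M\Delta$. Hence (c) implies (b). Now put

$$E=\big\{x\in\Delta:\ \langle Mx+q,\,x-y\rangle\le1\ \text{ for all } y\in\Delta \text{ with } \|y\|\le\|x\|\big\}. \tag{2.1}$$

*Case 1: $E$ is bounded. Then* (a), (b) *and* (c) *all hold.*

Choose $r>0$ such that $\Delta_r\neq\emptyset$ and $\|x\|<r$ on $E$, and let $\varepsilon=1/(2r(r+1))$. Given $M'$ and $q'$ within $\varepsilon$ of $M$ and $q$, the Hartman–Stampacchia Theorem provides $x\in\Delta_r$ with

$$\langle M'x+q',\,y-x\rangle\ge0\quad\forall y\in\Delta_r. \tag{2.2}$$

For every $y\in\Delta_r$ it follows that

$$\langle Mx+q,\,x-y\rangle\le\langle (M-M')x+q-q',\,x-y\rangle\le\varepsilon(r+1)\cdot 2r=1.$$

Thus $x\in E$, and so $\|x\|<r$. For any $y\in\Delta$, the point $x+t(y-x)$ therefore lies in $\Delta_r$ when $t>0$ is small. Inserting it in (2.2) and dividing by $t$ shows that $x\in\mathrm{Sol}(M',q',\Delta)$. This proves (c), and hence (b). Finally, $\mathrm{Sol}(M,q,\Delta)$ is nonempty by (c) and is contained in $E$, so (a) holds.

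*Case 2: $E$ is unbounded. Then* (a), (b) *and* (c) *all fail.*

Choose $x^k\in E$ such that $\|x^k\|\to\infty$ and $x^k/\|x^k\|$ converges to a unit vector $v$. Let $y\in\Delta$ be arbitrary. The points $y+(x^k-y)/\|x^k\|$ eventually lie in $\Delta$ and tend to $y+v$, so $v\in K$. As soon as $\|x^k\|\ge\|y\|$, (ii) and (2.1) give

$$\alpha\le\langle Mx^k,x^k\rangle\le\langle M^Ty-q,\,x^k\rangle+\langle q,y\rangle+1. \tag{2.3}$$

Dividing by $\|x^k\|^2$ gives $\langle Mv,v\rangle=0$ in the limit, so $Mv=-M^Tv$ by (i). Dividing the outer terms of (2.3) by $\|x^k\|$ gives $\langle y,Mv\rangle-\langle q,v\rangle\ge0$ in the limit. Therefore

$$\langle My+q,\,v\rangle\le0\quad\forall y\in\Delta. \tag{2.4}$$

For $u\in K^*$ and $y\in\Delta$, this yields $\langle u-My,v\rangle\ge\langle q,v\rangle$. So $K^*-M\Delta$ lies in a half-space with $q$ on its boundary. Hence (b) fails, and so does (c).

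If $x\in\mathrm{Sol}(M,q,\Delta)$, then $x+v\in\Delta$. Since $Mv=-M^Tv$ and $\langle Mv,v\rangle=0$, every $y\in\Delta$ satisfies

$$\begin{aligned}\langle M(x+v)+q,\,y-x-v\rangle&=\langle Mx+q,\,y-x\rangle-\langle Mx+q,v\rangle-\langle M(y-x),v\rangle\\&=\langle Mx+q,\,y-x\rangle-\langle My+q,v\rangle\ \ge\ 0,\end{aligned} \tag{2.5}$$

by (1.1) and (2.4). Thus $x+v$ is a solution whenever $x$ is. The solution set is then empty or unbounded, and (a) fails. □

*Proof of Theorem 2.1.* Here $0^+\Delta=\Delta$, so (i) holds, and (ii) holds with $\alpha=0$. □

*Proof of Theorem 2.2.* Again (ii) holds with $\alpha=0$. The matrix $M+M^T$ is symmetric and positive semidefinite, so its quadratic form vanishes only on its kernel. This gives (i). □

**Remark 2.2.** The proof also shows that, under (i) and (ii), boundedness of $E$ is a fourth equivalent property, and that a bound for $E$ gives an explicit $\varepsilon$. Moreover, (ii) can be weakened to

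(ii′) $\min\{0,\langle Mx,x\rangle\}=o(\|x\|)$ as $\|x\|\to\infty$ in $\Delta$.

To see this, replace $\alpha$ in (2.3) by $\min\{0,\langle Mx^k,x^k\rangle\}$. Neither limit changes.

## 3. Examples

The first example computes a radius of stability for the data of [10, Example 3.1].

**Example 3.1.** Let

$$M=\begin{bmatrix}-1&1\\-1&0\end{bmatrix},\qquad q=\begin{pmatrix}0\\1\end{pmatrix},\qquad \Delta=\{x\in R^2:-1\le x_1\le0,\ x_2\ge x_1^2\}.$$

Taking $y=0$ in (2.1) gives $x_2\le1+x_1^2\le2$ on $E$, so $\|x\|\le\sqrt5$ there. Case 1 applies with $r=3$. Hence (a), (b) and (c) hold, with $\varepsilon=1/24$.

The second example, a variant of [10, Example 3.2], concerns the growth rate in (ii′).

**Example 3.2.** For $\delta>0$ and $p\in\{2,4\}$, let

$$M=\delta\begin{bmatrix}-2&0\\0&0\end{bmatrix},\qquad q=\delta\begin{pmatrix}0\\1\end{pmatrix},\qquad \Delta=\{x\in R^2:x_2\ge x_1^p\}.$$

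Then $0^+\Delta=\{0\}\times R_+$ and $(0^+\Delta)^*-M\Delta=R\times R_+$, so (i) and (b) hold.

If $p=4$, the form $\langle Mx,x\rangle=-2\delta x_1^2$ is unbounded below on $\Delta$, but it is at least $-2\delta\|x\|^{1/2}$ there. Thus Remark 2.2 gives (a) and (c), although (ii) fails.

If $p=2$, then $\langle Mx,x\rangle\ge-2\delta\|x\|$ on $\Delta$. Every point $x=(t,t^2)$ is a solution, because

$$\langle Mx+q,\,y-x\rangle=\delta(y_2-2ty_1+t^2)\ge\delta(y_1-t)^2\quad\forall y\in\Delta.$$

So (a) fails. Condition (ii′) therefore cannot be replaced by $\langle Mx,x\rangle\ge-c\|x\|$ for any fixed $c>0$.

The last example explains why a fixed point theorem enters the proof: the implication (b) ⇒ (a) already contains Brouwer's theorem. The construction adapts the imitation game idea of McLennan and Tourky [8].

**Example 3.3.** Let $C\subset R^m$ be nonempty, compact and convex, and let $f:C\to C$ be continuous. Put $z(u)=(u,f(u),\|u\|^2)\in R^{2m+1}$ and

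$$\Delta=\operatorname{conv}z(C),\qquad M(u,w,s)=(-2w,0,0),\qquad q=(0,0,1).$$

Since $\Delta$ is compact, $0^+\Delta=\{0\}$ and (i), (ii) and (b) hold. Theorem 2.3 gives a solution $\bar x=(\bar u,\bar w,\bar s)$, and $\bar w\in C$ by convexity. By (1.1), $\bar x$ minimizes the linear function $\ell(u,w,s)=s-2\langle\bar w,u\rangle$ on $\Delta$. As

$$\ell(z(u))=\|u-\bar w\|^2-\|\bar w\|^2,$$

the only minimizer of $\ell$ on $z(C)$, and hence on $\Delta$, is $z(\bar w)$. Thus $\bar x=z(\bar w)$, and the middle components give $f(\bar w)=\bar w$.
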